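\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\D}{\mathsf D}
\newcommand{\Q}{\mathsf Q}
\renewcommand{\Cap}{\operatorname{Cap}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb E}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\calD}{\mathcal D}
\newcommand{\calL}{\mathcal L}
\newcommand{\calC}{\mathcal C}
\newcommand{\calT}{\mathcal T}
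\newcommand{\bfone}{\mathbf 1}

\title{A Short Proof of Hitting-Law Stability and the Capacity--Hitting\\
Identities for the Third-Order Langevin Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
He, Li, Wang and Zhu (2026, \textit{arXiv:2607.19752}) proved that the hitting
laws of phase-space balls for the third-order Langevin diffusion, killed outside
a large ball, are stable under elliptic regularization.  From this they obtained
a weak equilibrium measure and a capacity--hitting identity, first in the large
ball and then in the whole space.  We give a short proof of these results at a
fixed temperature $\eps$, assuming only that the potential $U$ is smooth and
bounded below and that $e^{-U/\eps}$ is integrable.  Stability follows from the
Lebesgue density theorem, applied to the flow driven by one fixed Brownian path.
The equilibrium measure is the intensity with which the stationary process
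enters one ball after visiting the competing target, and the identity follows by
computing an occupation time in two ways.  The proof needs no heat-kernel bound,
Malliavin calculus, elliptic boundary theory or Lyapunov drift condition, and
it treats characteristic boundary points like all others.
\end{abstract}

\noindent\textbf{Keywords: }weak equilibrium measure; capacity--hitting
identity; third-order Langevin diffusion; hitting-law stability; stochastic flow;
time reversal.

\smallskip
\noindent\textbf{2020 Mathematics Subject Classification: }Primary 60J45;
Secondary 60H10, 60J60.

\section{Introduction}

\textit{Langevin algorithms} draw samples from a density proportional to
$e^{-U(\theta)/\eps}$ on $\R^d$ by simulating a diffusion whose
$\theta$-component has this density at equilibrium.  The overdamped diffusion
applies noise to $\theta$ itself, and the underdamped diffusion applies it to a
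momentum $p$.  The \textit{third-order Langevin diffusion} of Mou et
al.~\cite{Mou} moves the noise to one more variable $r$.  In the normalization of
\cite{HLWZ}, it is the process $Z_t=(\theta_t,p_t,r_t)\in\R^{3d}$ given by
\begin{equation}\label{eq:sde}
\begin{cases}
 d\theta_t=p_t\,dt,\\
 dp_t=-L^{-1}\nabla U(\theta_t)\,dt+\gamma r_t\,dt,\\
 dr_t=-\gamma p_t\,dt-\gamma r_t\,dt+\kappa\,dW^r_t,
\end{cases}
\qquad \kappa:=\sqrt{2\gamma\eps/L},
\end{equation}
where $\gamma,L,\eps>0$ are fixed and $W^r$ is a standard Brownian motion in
$\R^d$.  Its energy and Gibbs probability measure are
\[
 H(\theta,p,r):=U(\theta)+\frac L2|p|^2+\frac L2|r|^2,
 \qquad \pi^\eps(dz)\propto e^{-H(z)/\eps}\,dz .
\]

We write \eqref{eq:sde}, its adjoint, and their elliptic regularizations in a
common form.  For $0\le\delta\le1$ let
\[
 \D_\delta:=\begin{pmatrix}\delta I_d&0&0\\0&\delta I_d&0\\0&0&\frac\gamma L I_d\end{pmatrix},
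 \qquad
 \Q:=\frac1L\begin{pmatrix}0&I_d&0\\-I_d&0&\gamma I_d\\0&-\gamma I_d&0\end{pmatrix},
 \qquad
 \Sigma_\delta:=(2\eps\D_\delta)^{1/2},
\]
and put $b_\delta:=(\Q-\D_\delta)\nabla H$ and
$b_\delta^*:=(-\Q-\D_\delta)\nabla H$.  Given a standard Brownian motion
$W=(W^\theta,W^p,W^r)$ in $\R^{3d}$, the \textit{forward process} from $z$ solves
\begin{equation}\label{eq:sde-delta}
 Z_t^{\delta,z}=z+\int_0^t b_\delta(Z_u^{\delta,z})\,du+\Sigma_\delta W_t .
\end{equation}
Its generator is
$\calL_{\eps,\delta}f=b_\delta\cdot\nabla f+\eps\tr(\D_\delta\nabla^2f)$.  The
\textit{adjoint process} has drift $b_\delta^*$ instead.  At $\delta=0$,
\eqref{eq:sde-delta} is \eqref{eq:sde}, and for $\delta>0$ it is the
regularization used in \cite{HLWZ}.

Let $A$ and $B$ be disjoint balls in phase space.  A capacity--hitting identity
expresses the mean time to reach $B$, starting from an equilibrium measure on
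$\partial A$, through the probability $h^*$ that the adjoint process reaches $A$
first.  For elliptic diffusions the equilibrium measure is a boundary flux of
$h^*$.  For \eqref{eq:sde} the noise is tangent to $\partial A$ on $\{r=0\}$, so
the elliptic construction does not apply.

Three lines of earlier work are relevant.  First, capacity--hitting identities
are the starting point of the potential-theoretic study of metastability, for
reversible processes \cite{BdH} and for non-reversible elliptic diffusions
\cite{LMS}.

Second, Lee--Ramil--Seo \cite{LRS} proved such an identity for the underdamped
diffusion, using elliptic regularization and a weak definition of the
equilibrium measure.  He--Li--Wang--Zhu \cite{HLWZ} did the same for
\eqref{eq:sde}, and their identity is an input to the Eyring--Kramers law of
\cite{WZ}.  Their theorems are the ones we reprove.  Their argument rules out
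boundary hits with small $|r|$ by combining Malliavin covariance bounds uniform
in $\delta$, adapted from \cite{Pigato}, with boundary-layer estimates.  It then
takes limits in elliptic Green identities, and it reaches the whole space through
a Lyapunov function.  For two-layer kinetic diffusions, Ramil--Rousset \cite{RR}
have since classified the regular boundary points of smooth domains and
identified polar parts of the boundary.

Third, equilibrium measures have long been described through trajectories,
notably by Chung's last-exit formula \cite{Chung}.  In transition path theory
\cite{EVE}, $h^*$ is the probability that the stationary process came last from
$A$.  For elliptic diffusions, Lu--Nolen \cite{LN} identify the normalized flux
of $h^*$ with the distribution of entrance points into $A$ of paths coming from
$B$, and they derive the mean transition time by Green's formula.
Leli\`evre--Ramil--Reygner \cite{LRR} study this entrance distribution for the
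underdamped diffusion and sets defined by position alone.  We take the entrance
description from these works and use it as the construction of the measure.

For smooth $U$ that is bounded below and has $e^{-U/\eps}$ integrable, we prove
the following.
\begin{enumerate}[label=(\roman*)]
\item All parts of the stability theorem \cite[Theorem~2.11]{HLWZ} for
phase-space balls hold.  The first hit converges almost surely from every
interior starting point (Theorem~\ref{thm:stability}).
\item In a large ball, the weak equilibrium measure exists, is the limit of its
regularizations, and satisfies the capacity--hitting identity, as in
\cite[Section~2.2]{HLWZ} (Theorem~\ref{thm:hitting}).
\item The whole-space measure and identity of \cite[Section~2.3]{HLWZ} are
obtained without the growth condition imposed there (Theorem~\ref{thm:whole}).
\end{enumerate}

The main simplification concerns paths that touch a ball without entering it,
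since these are what can make hitting times unstable.  Fix the Brownian path, so
that the solution map is a diffeomorphism at each time.  If the trajectory from
$z$ touches the ball at time $t$, then asymptotically half of the starting points
near $z$ are inside the ball at time $t$.  Hence the starting points that touch
without entering before a given time form a set with no density point, which is
a null set.  This observation replaces the Malliavin and boundary-layer analysis.
Separately, the entrance construction works directly at $\delta=0$, so the
capacity--hitting identity no longer depends on the stability theorem.

Section~\ref{sec:main} gives the assumptions, the stability theorem and the
basic facts about the dynamics.  Stability is proved in
Section~\ref{sec:boundary}, the bounded-domain identity in
Section~\ref{sec:weak}, and the whole-space identity in Section~\ref{sec:whole}.
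Section~\ref{sec:conclusion} concludes.  No result of the papers discussed above
is used in the proofs.

\paragraph{Notation.}
For a continuous path $x$ and a set $E$, put
$\tau_E(x):=\inf\{t\ge0:x_t\in E\}$, with $\inf\varnothing=\infty$ and
$\sup\varnothing=-\infty$.  The forward and adjoint laws from $z$ are
$\Pbb_z^\delta$ and $\Pbb_z^{\delta,*}$.  We drop the index $\delta$ when it is
zero, as in $Z^z$, $\Pbb_z$ and $\calL_\eps$.  All the processes $Z^{\delta,z}$
are driven by the same $W$.  We write $B(x,\rho)$ for an open ball,
$C_c^2(G)$ for the $C^2$ functions on $\R^{3d}$ with compact support in $G$, and
$\Rightarrow$ for weak convergence.  Measures are positive Borel measures.

\section{Main Results}\label{sec:main}

The following two assumptions are in force throughout.

\begin{assumption}[Potential]\label{ass:U}
$U\in C^\infty(\R^d)$ is bounded below and
$\int_{\R^d}e^{-U/\eps}\,d\theta<\infty$.  We normalize so that $U\ge0$.
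\end{assumption}

\begin{assumption}[Phase-space balls]\label{ass:balls}
$A=B((m,0,0),\rho)$ and $B=B((s,0,0),\rho)$, where $m,s\in\R^d$ and $\rho>0$ are
such that $\overline A\cap\overline B=\varnothing$.
\end{assumption}

\begin{remark}[Comparison with the assumptions of \cite{HLWZ}]
The radial condition in \cite[Assumption~2.1]{HLWZ} gives
$\theta\cdot\nabla U(\theta)\ge c_0|\theta|^2$ for large $|\theta|$.  Then $U$
grows at least quadratically and Assumption~\ref{ass:U} holds.  We do not need
the derivative, moment and growth conditions of
\cite[Assumptions~2.2 and~2.6]{HLWZ}, and $m,s$ need not be minima of $U$.
\end{remark}

\paragraph{Bounded-domain setup.}
Let $\calD:=B(0,N)$ contain $\overline A\cup\overline B$, and set
\[
 \Omega:=\calD\setminus(\overline A\cup\overline B),
 \qquad \calC:=B\cup\calD^c .
\]
For a path starting in $\overline\calD$ we have
$\tau_\calC=\tau_B\wedge\tau_{\partial\calD}$, which is the killing time of
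\cite{HLWZ}.  For $M\ge0$ define
\begin{align*}
 h_\delta(z)&:=\Pbb_z^\delta(\tau_A<\tau_\calC),
 &h_\delta^*(z)&:=\Pbb_z^{\delta,*}(\tau_A<\tau_\calC),\\
 g_{\delta,M}(z)&:=\E_z^\delta[\tau_\calC\wedge M],
 &F_{\delta,M}(z)&:=\Pbb_z^\delta(\tau_\calC\le M).
\end{align*}
These depend only on the path up to its exit from $\calD$, so they make sense
without a non-explosion hypothesis.  The committors $h_\delta,h_\delta^*$ equal
$1$ on $A$ and $0$ on $\calC$.  Their values on the null set $\partial\Omega$
will play no role.

\begin{theorem}[Stability of hitting laws]\label{thm:stability}
Under Assumptions~\ref{ass:U} and~\ref{ass:balls}, in the bounded-domain setup,
the following hold, with all limits taken as $\delta\downarrow0$.
\begin{enumerate}[label=(\roman*)]
\item $h_\delta^*\to h^*$ in $L^1(\calD,\pi^\eps)$.
\item $h_\delta^*F_{\delta,M}\to h^*F_M$ in $L^1(\calD,\pi^\eps)$ for every
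$M<\infty$.
\item For every $M\le\infty$, the function $g_M$ is continuous on $\partial A$,
and $g_{\delta,M}\to g_M$ uniformly on $\partial A$.
\item For every $z\in\Omega$, almost surely,
\[
 (\tau_A\wedge\tau_\calC)(Z^{\delta,z})\to(\tau_A\wedge\tau_\calC)(Z^z),
 \qquad
 \bfone_{\{\tau_A<\tau_\calC\}}(Z^{\delta,z})\to
 \bfone_{\{\tau_A<\tau_\calC\}}(Z^z).
\]
For $z\in\partial\Omega$, the same holds almost surely on the event that $Z^z$
leaves $\overline\Omega$ immediately.
\item $\sup_{0\le\delta\le1}\sup_z\E_z^\delta[\tau_\calC]<\infty$.  In
particular, $\Pbb_z(\tau_\calC<\infty)=1$ for every $z$.
\end{enumerate}
The statements remain true when the forward and adjoint processes are exchanged.
\end{theorem}

Our coupling is that of \cite{HLWZ}, so (iv) contains the convergences in law and
in probability asserted in \cite[Theorem~2.11(iv)]{HLWZ}.

\begin{remark}[Reduction to a Lipschitz force]\label{rem:lipschitz}
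Replace $U$ by a smooth nonnegative function that equals $U$ on
$\{|\theta|\le N+1\}$ and equals $|\theta|^2$ outside a compact set.  The
processes stopped on leaving $\calD$ do not change, and $\pi^\eps|_\calD$ is
multiplied by a positive constant.  Theorems~\ref{thm:stability}
and~\ref{thm:hitting} are unaffected, once the equilibrium measures are
multiplied by the same constant.  In proving these two theorems we may therefore
assume that $\nabla U$ is globally Lipschitz.
\end{remark}

We use Girsanov's theorem in the following form.  Let $\beta,v$ be smooth vector
fields and $\Sigma$ a constant matrix.  Suppose that the solutions of
$dX=\beta(X)\,dt+\Sigma\,dW$ and $dX'=(\beta+\Sigma v)(X')\,dt+\Sigma\,dW$,
started at the same point, do not explode.  Then, for every Borel function
$F\ge0$ of the path on $[0,T]$,
\begin{equation}\label{eq:girsanov}
 \E[F(X')]=\E\left[F(X)\exp\left(\int_0^Tv(X_t)\cdot dW_t
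 -\frac12\int_0^T|v(X_t)|^2\,dt\right)\right].
\end{equation}
For compactly supported $\beta,v$ this is the usual theorem
\cite[Section~3.5]{KS}.  Cutting off $\beta,v$ gives it for $F$ vanishing on
paths that leave a fixed ball, and monotone convergence gives the general case.
The exponential is positive, so $X$ and $X'$ have equivalent laws on $[0,T]$.

The next proposition collects facts of a classical kind; see \cite{HP} for time
reversal and \cite{Wu} for the use of Girsanov's theorem in Langevin dynamics.
We prove them because $\nabla U$ may grow arbitrarily fast.

\begin{proposition}[Basic properties]\label{prop:basic}
Suppose that $\delta=0$ or that $\nabla U$ is globally Lipschitz.  Let $T>0$.
\begin{enumerate}[label=(\roman*)]
\item For every continuous driving path $W$, the forward and adjoint equations
have unique global solutions, and $z\mapsto Z_T^{\delta,z}$ is a
$C^1$ diffeomorphism of $\R^{3d}$.
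\item If the forward process $Z^\delta$ has initial law $\pi^\eps$, then
$(Z^\delta_{T-t})_{0\le t\le T}$ has the law of the adjoint process with initial
law $\pi^\eps$.  In particular, $\pi^\eps$ is invariant.
\item For $\delta=0$ and every $z$, the law of $Z_T^z$ is equivalent to Lebesgue
measure.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Consider \eqref{eq:sde-delta} with any drift $\beta=\mathsf M\nabla H$, where
$\mathsf M=\pm\Q\pm\D_\delta$.  This covers $b_\delta$, $b_\delta^*$ and
$-b_\delta$.  Subtracting $\Sigma_\delta W_t$ from the solution turns the
equation into the ODE $\dot x=\beta(x+\Sigma_\delta W_t)$, whose solutions are
global if $\nabla U$ is Lipschitz.  If $\delta=0$, then
$\nabla H(x+\Sigma_0W_t)=\nabla H(x)+L\Sigma_0W_t$, and the antisymmetry of $\Q$
gives
\[
 \frac{d}{dt}H(x)=\pm\nabla H(x)\cdot\D_0\nabla H(x)
 +L\,\nabla H(x)\cdot\mathsf M\Sigma_0W_t .
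\]
The vectors $\D_0\nabla H$ and $\mathsf M\Sigma_0W_t$ have zero
$\theta$-component, so $\nabla U$ does not appear on the right.  On a bounded
time interval the right side is therefore at most a constant times $1+H(x)$.
Gr\"onwall's lemma bounds $p$ and $r$, and then $\dot\theta=\pm p$ bounds
$\theta$.  So the solutions are global in this case too.

Put $\widehat W_t:=W_{T-t}-W_T$, and let $Y^y$ solve
\[
 Y_t^y=y-\int_0^tb_\delta(Y_u^y)\,du+\Sigma_\delta\widehat W_t,
 \qquad 0\le t\le T.
\]
A path solves \eqref{eq:sde-delta} on $[0,T]$ and ends at $y$ exactly when its
time reversal solves this equation.  Hence $z\mapsto Z_T^{\delta,z}$ and
$y\mapsto Y_T^y$ are mutually inverse.  Both are $C^1$, by the differentiability
of solutions of an ODE in the initial condition.

(ii) Since $\operatorname{div}(-b_\delta)=\tr(\D_\delta\nabla^2H)$, Liouville's
formula shows that $y\mapsto Y_T^y$ has Jacobian determinant
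$J^y=\exp\int_0^T\tr(\D_\delta\nabla^2H)(Y_t^y)\,dt$.  Let $F\ge0$ be a Borel path
functional.  For each fixed $W$, the substitution $z=Y_T^y$ gives
\begin{equation}\label{eq:substitution}
 \int F\big((Z_{T-t}^{\delta,z})_{t\le T}\big)\,e^{-H(z)/\eps}\,dz
 =\int F(Y^y)\,e^{-H(Y_T^y)/\eps}J^y\,dy .
\end{equation}
Set $v:=-\eps^{-1}\Sigma_\delta\nabla H$, so that
$-b_\delta\cdot\nabla H=\frac\eps2|v|^2$.  The process $\widehat W$ is a Brownian
motion, and It\^o's formula for $H(Y^y)$ yields
\[
 e^{-H(Y_T^y)/\eps}J^y=e^{-H(y)/\eps}
 \exp\left(\int_0^Tv(Y_t^y)\cdot d\widehat W_t
 -\frac12\int_0^T|v(Y_t^y)|^2\,dt\right).
\]
Moreover $-b_\delta+\Sigma_\delta v=b_\delta^*$.  By \eqref{eq:girsanov}, the
expectation of \eqref{eq:substitution} is thus
$\int\E_y^{\delta,*}[F]\,e^{-H(y)/\eps}\,dy$, which is the claim.

(iii) Let $a:=\gamma r-L^{-1}\nabla U(\theta)$.  The map
$(\theta,p,r)\mapsto(\theta,p,a)$ is a diffeomorphism of $\R^{3d}$, and it turns
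\eqref{eq:sde} into
\[
 d\theta=p\,dt,\qquad dp=a\,dt,\qquad
 da=k(\theta,p,a)\,dt+\gamma\kappa\,dW^r
\]
with $k$ smooth.  By \eqref{eq:girsanov}, removing $k$ gives an equivalent law.
When $k=0$, the vector $(\theta_T,p_T,a_T)$ is a constant plus
\[
 \gamma\kappa\left(\int_0^T\frac{(T-t)^2}{2}\,dW_t^r,\
 \int_0^T(T-t)\,dW_t^r,\ \int_0^TdW_t^r\right).
\]
This Gaussian vector is non-degenerate, because the three integrands are
linearly independent in $L^2(0,T)$.
\end{proof}

The first part of the next lemma is the usual coupling estimate, which also
appears in \cite{HLWZ}.  The second bounds all killing times by a single random
variable.

\begin{lemma}[Coupling and killing]\label{lem:coupling}
Suppose that $\nabla U$ is globally Lipschitz.
\begin{enumerate}[label=(\roman*)]
\item For every continuous $W$, we have $Z^{\delta,y}\to Z^z$ locally uniformly
in time as $(\delta,y)\to(0,z)$.
\item There is a geometric random variable $\zeta$ such that
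$\tau_\calC(Z^{\delta,z})\le\zeta$ for all $z$ and all $0\le\delta\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $K$ be a common Lipschitz constant of the drifts $b_\delta$.  Part (i)
follows from Gr\"onwall's lemma:
\[
 \sup_{t\le T}|Z_t^{\delta,y}-Z_t^z|
 \le e^{KT}\left(|y-z|+\delta\int_0^T|\nabla H(Z_t^z)|\,dt
 +\sqrt{2\eps\delta}\,\sup_{t\le T}|W_t|\right).
\]
For (ii), note that the equation for $r$ does not involve $\delta$.  If the path
stays in $\calD$ during $[j-1,j]$, then
\[
 \kappa|W_j^r-W_{j-1}^r|
 =\left|r_j-r_{j-1}+\gamma\int_{j-1}^j(p_t+r_t)\,dt\right|\le2N(1+\gamma).
\]
So we may take
$\zeta:=\min\{j\ge1:\kappa|W_j^r-W_{j-1}^r|>2N(1+\gamma)\}$.
\end{proof}

\subsection{Boundary Stability for Phase-Space Balls}\label{sec:boundary}

The following lemma is all that we need to know about the boundary, and it
concerns only $\delta=0$.  It rests on the Lebesgue density theorem: a
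measurable subset of $\R^n$ has density one at almost all of its points
\cite[Chapter~7]{Rudin}.  This way of showing that a set is null is classical.
Compare the fact that the points at a fixed positive distance from a closed set
form a null set \cite{Erdos}.

\begin{lemma}[No grazing]\label{lem:grazing}
Let $G$ be $A$ or the interior $B\cup(\overline\calD)^c$ of $\calC$.  Then
\[
 \Pbb_z(\tau_{\overline G}=\tau_G)=1\qquad\text{for every }z\notin\partial G .
\]
\end{lemma}

\begin{proof}
Fix a continuous driving path $W$ and $T>0$, and consider the Borel set
\[
 S_T:=\{z\in\R^{3d}:\tau_{\overline G}(Z^z)<T<\tau_G(Z^z)\}.
\]
Let $z\in S_T$ and $t:=\tau_{\overline G}(Z^z)$, so that $Z_t^z\in\partial G$.
The set $V:=\{y:Z_t^y\in G\}$ is disjoint from $S_T$, because $t<T$.  Near
$Z_t^z$, the set $G$ is one side of a sphere, and $y\mapsto Z_t^y$ is a $C^1$
diffeomorphism by Proposition~\ref{prop:basic}(i).  So, near $z$, the set $V$ is
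one side of a $C^1$ hypersurface through $z$, and it has density $1/2$ at $z$.
Thus $S_T$ has density one at none of its points, and it is Lebesgue-null.

Taking the union over rational $T$ and applying Fubini's theorem in $(z,W)$, we
find that $q(z):=\Pbb_z(\tau_{\overline G}<\tau_G)$ vanishes for almost every
$z$.  For every $z$ and $t>0$, the Markov property and
Proposition~\ref{prop:basic}(iii) then give
\[
 \Pbb_z(t<\tau_{\overline G}<\tau_G)\le\E_z[q(Z_t)]=0 .
\]
If $z\notin\overline G$, then $\tau_{\overline G}>0$, and letting $t\downarrow0$
gives $q(z)=0$.  If $z\in G$, both times are zero.
\end{proof}

The stability theorem now follows from the semicontinuity of hitting times.

\begin{proof}[Proof of Theorem~\ref{thm:stability}]
By Remark~\ref{rem:lipschitz} we assume that $\nabla U$ is Lipschitz.  The
reflection $\mathsf R(\theta,p,r):=(\theta,-p,r)$ preserves $H$, $A$, $B$ and
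$\calD$, commutes with $\D_\delta$, and satisfies $\mathsf R\Q\mathsf R=-\Q$.  It
therefore maps the forward processes to the adjoint processes driven by
$\mathsf RW$.  So each fact proved below for the forward family also holds for
the adjoint family.

Part (v) follows from Lemma~\ref{lem:coupling}(ii).

Let $E\in\{A,\calC\}$ and let $G$ be its interior, so that
$G\subset E\subset\overline G$.  If continuous paths $x^n$ converge locally
uniformly to $x$, then
\begin{equation}\label{eq:sandwich}
 \tau_{\overline G}(x)\le\liminf_n\tau_E(x^n)
 \le\limsup_n\tau_E(x^n)\le\tau_G(x).
\end{equation}
Indeed, for $t<\tau_{\overline G}(x)$ the compact set $x([0,t])$ is at positive
distance from $\overline G$, while $x_t\in G$ implies $x_t^n\in G$ for large $n$.
By Lemmas~\ref{lem:coupling}(i) and~\ref{lem:grazing}, for every
$z\notin\partial E$ we have almost surely
\begin{equation}\label{eq:convergence}
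 \tau_E(Z^{\delta,y})\longrightarrow\tau_E(Z^z)\quad\text{in }[0,\infty]
 \qquad\text{as }(\delta,y)\to(0,z).
\end{equation}
If $z\in\partial E$ and $Z^z$ leaves $\overline\Omega$ immediately, then
$\tau_G(Z^z)=0$, and \eqref{eq:sandwich} again gives \eqref{eq:convergence}.

The times $\tau_A(Z^z)$ and $\tau_\calC(Z^z)$ are almost surely different,
since the second is finite and $\overline A\cap\overline\calC=\varnothing$.
Hence \eqref{eq:convergence} proves (iv).  It follows that $h_\delta\to h$ and
$h_\delta^*\to h^*$ pointwise on $\Omega$, and this is trivially true on
$A\cup B$.  Bounded convergence gives (i).

For $z\in\calD\setminus\overline B$ and $M<\infty$ we have
$\Pbb_z(\tau_\calC=M)\le\Pbb_z(Z_M\in\partial\calC)=0$, by
Proposition~\ref{prop:basic}(iii) if $M>0$ and trivially if $M=0$.  So
\eqref{eq:convergence} gives $F_{\delta,M}(z)\to F_M(z)$.  On $B$ these functions
equal $1$.  Bounded convergence gives (ii).

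Finally, let $M\le\infty$.  By \eqref{eq:convergence} and dominated convergence
with the bound $\zeta$, the function $(\delta,y)\mapsto g_{\delta,M}(y)$ is
continuous at every point of $\{0\}\times\partial A$.  Since $\partial A$ is
compact, (iii) follows.
\end{proof}

\subsection{Entrance Measures and Capacity--Hitting Identities}\label{sec:weak}

One construction serves for the degenerate process, its regularizations and the
whole space.  It does not use Section~\ref{sec:boundary}.  Step~3 below is the
argument behind the inversion formula of Palm calculus \cite[Chapter~1]{BB},
written out for our case.

\begin{proposition}[Entrance measure]\label{prop:entrance}
Suppose that $\delta=0$ or that $\nabla U$ is globally Lipschitz.  Let $C$ be
$\calC$ or $B$, and suppose that $\Pbb_z^\delta(\tau_C<\infty)=1$ for every $z$.
Put $\hat h(z):=\Pbb_z^{\delta,*}(\tau_A<\tau_C)$.  Then there is a unique finite
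measure $\eta$ on $\partial A$ such that
\begin{equation}\label{eq:weak-general}
 \int_{\partial A}\Phi\,d\eta
 =\int\hat h\,(-\calL_{\eps,\delta}\Phi)\,d\pi^\eps,
 \qquad\Phi\in C_c^2(\R^{3d}\setminus\overline C).
\end{equation}
This measure is nonzero, and for every Borel function $f\ge0$,
\begin{equation}\label{eq:green}
 \int_{\partial A}\E_z^\delta\left[\int_0^{\tau_C}f(Z_t^\delta)\,dt\right]\eta(dz)
 =\int f\,\hat h\,d\pi^\eps .
\end{equation}
\end{proposition}

\begin{proof}
Since $\pi^\eps$ is invariant, the forward process has a stationary version
$(X_t)_{t\in\R}$ with continuous paths and $X_t\sim\pi^\eps$.

\emph{Step 1: the set visited last.}  Let $I_t$ be the indicator of the event
\[
 \sup\{u\le t:X_u\in A\}>\sup\{u\le t:X_u\in C\}.
\]
This is the event $\{\tau_A<\tau_C\}$ for the reversed path
$(X_{t-u})_{u\ge0}$.  By Proposition~\ref{prop:basic}(ii), that path is the
adjoint process with initial law $\pi^\eps$.  Hence
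\begin{equation}\label{eq:last}
 \E[I_tf(X_t)]=\int f\,\hat h\,d\pi^\eps,\qquad t\in\R.
\end{equation}

\emph{Step 2: entrance times.}  Let $\calT$ be the set of all finite times of
the form $\inf\{t\ge u:X_t\in A\}$ with $X_u\in C$.  For $\alpha\in\calT$ we have
$X_\alpha\in\partial A$, and we put $\alpha^+:=\inf\{t\ge\alpha:X_t\in C\}$.
Between two points of $\calT$ the path visits $C$.  So the intervals
$(\alpha,\alpha^+)$ are disjoint, and $\calT$ is locally finite because the path
is continuous and $\dist(A,C)>0$.  Define a measure on $\partial A$ by
\begin{equation}\label{eq:eta}
 \eta(S):=\E\big[\#\{\alpha\in\calT\cap(0,1]:X_\alpha\in S\}\big].
\end{equation}

By stationarity, the probability that $X$ avoids $C$ during a given interval of
length $T$ is at most $\int\Pbb_z^\delta(\tau_C\ge T)\,\pi^\eps(dz)$, which tends
to zero as $T\to\infty$.  So almost surely $X$ visits $C$ at arbitrarily early
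times.  On this event, suppose that $I_t=1$.  Then
$\ell:=\sup\{u\le t:X_u\in C\}$ is finite and the path avoids $A$ near time
$\ell$.  So the first entrance time $\alpha$ into $A$ after $\ell$ belongs to
$\calT$, and $\alpha\le t\le\alpha^+$.  Conversely, $I_t=1$ on each interval
$(\alpha,\alpha^+)$.  Therefore, almost surely,
\begin{equation}\label{eq:intervals}
 I_t=\sum_{\alpha\in\calT}\bfone_{(\alpha,\alpha^+)}(t)
 \qquad\text{for all but countably many }t .
\end{equation}

\emph{Step 3: the occupation identity.}  Integrate \eqref{eq:last} over
$t\in(0,1]$, insert \eqref{eq:intervals}, and group the entrance times by unit
intervals.  Shifting time by $k$ in the $k$th group, we obtain
\begin{align*}
 \int f\,\hat h\,d\pi^\eps
 &=\sum_{k\in\mathbb Z}\E\sum_{\alpha\in\calT\cap(k,k+1]}
   \int_\alpha^{\alpha^+}\bfone_{(0,1]}(t)\,f(X_t)\,dt\\
 &=\sum_{k\in\mathbb Z}\E\sum_{\alpha\in\calT\cap(0,1]}
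   \int_\alpha^{\alpha^+}\bfone_{(-k,1-k]}(t)\,f(X_t)\,dt
 =\E\sum_{\alpha\in\calT\cap(0,1]}\int_\alpha^{\alpha^+}f(X_t)\,dt .
\end{align*}
All terms are nonnegative, so the interchanges are justified.  The set
$\calT\cap(0,t)$ is determined by $(X_u)_{u\le t}$.  Hence the successive
positive points of $\calT$ are stopping times for the right-continuous
filtration generated by $X$.  The strong Markov property at these times turns the
last expression into the left side of \eqref{eq:green}.

\emph{Step 4: the weak formula.}  With $f=1$, \eqref{eq:green} reads
\[
 \int_{\partial A}\E_z^\delta[\tau_C]\,\eta(dz)=\int\hat h\,d\pi^\eps
 \in[\pi^\eps(A),1].
\]
Thus $\eta\ne0$, we have $\E_z^\delta[\tau_C]<\infty$ for $\eta$-almost every
$z$, and \eqref{eq:green} extends by linearity to bounded $f$, with absolutely
convergent integrals.  Let $\Phi\in C_c^2(\R^{3d}\setminus\overline C)$.  Since
$\Phi$ vanishes on $\overline C$, Dynkin's formula gives
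\[
 \Phi(z)=\E_z^\delta\left[\int_0^{\tau_C}
 (-\calL_{\eps,\delta}\Phi)(Z_t^\delta)\,dt\right]
 \qquad\text{whenever }\E_z^\delta[\tau_C]<\infty .
\]
So \eqref{eq:weak-general} is \eqref{eq:green} with
$f=-\calL_{\eps,\delta}\Phi$.  Choosing $\Phi$ equal to $1$ on $\partial A$ shows
that $\eta$ is finite.  Finally, the restrictions of the functions $\Phi$ to
$\partial A$ include all polynomials.  They are therefore dense in
$C(\partial A)$, which gives uniqueness.
\end{proof}

Following \cite{HLWZ}, call $\Phi\in C^2(\overline\calD)$ an \textit{admissible
extension} of $\varphi\in C^2(\partial A)$ if it equals $\varphi$ on $\partial A$
and vanishes near $\overline B\cup\partial\calD$.  Extended by zero, these
functions are exactly the elements of $C_c^2(\R^{3d}\setminus\overline\calC)$.

\begin{theorem}[Weak equilibrium measure and capacity--hitting identity]
\label{thm:hitting}
Under Assumptions~\ref{ass:U} and~\ref{ass:balls}, in the bounded-domain setup,
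the following hold.
\begin{enumerate}[label=(\roman*)]
\item For each $0\le\delta\le1$, exactly one finite measure $\eta_{\eps,\delta}$
on $\partial A$ satisfies
\begin{equation}\label{eq:weak}
 \int_{\partial A}\varphi\,d\eta_{\eps,\delta}
 =\int_\calD h_\delta^*\,(-\calL_{\eps,\delta}\Phi)\,d\pi^\eps
\end{equation}
for all $\varphi\in C^2(\partial A)$ and all admissible extensions $\Phi$ of
$\varphi$.  In particular, the right side depends only on $\varphi$.
\item Put $\eta_\eps:=\eta_{\eps,0}$.  The weak capacity
$\Cap_\eps(A,B;\calD):=\eta_\eps(\partial A)$ lies in $(0,\infty)$.  It equals
$\int_\calD h^*(-\calL_\eps\psi)\,d\pi^\eps$ for every admissible extension
$\psi$ of the constant $1$.
\item We have
\[
 \int_{\partial A}\E_z[\tau_B\wedge\tau_{\partial\calD}]\,\eta_\eps(dz)
 =\int_\calD h^*\,d\pi^\eps .
\]
Equivalently, the probability measure
$\nu_\eps:=\eta_\eps/\Cap_\eps(A,B;\calD)$ satisfies
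\[
 \int_{\partial A}\E_z[\tau_B\wedge\tau_{\partial\calD}]\,\nu_\eps(dz)
 =\frac1{\Cap_\eps(A,B;\calD)}\int_\calD h^*\,d\pi^\eps .
\]
\item $\eta_{\eps,\delta}\Rightarrow\eta_\eps$ as $\delta\downarrow0$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Remark~\ref{rem:lipschitz} we assume that $\nabla U$ is Lipschitz.  By
Lemma~\ref{lem:coupling}(ii), Proposition~\ref{prop:entrance} applies with
$C=\calC$ for every $\delta$.  It gives (i) and (ii), and (iii) is
\eqref{eq:green} with $f=1$.

For (iv), fix an admissible $\Phi$.  Then
$\calL_{\eps,\delta}\Phi\to\calL_\eps\Phi$ uniformly, and $h_\delta^*\to h^*$ in
$L^1(\calD,\pi^\eps)$ by Theorem~\ref{thm:stability}(i).  By \eqref{eq:weak},
$\int\varphi\,d\eta_{\eps,\delta}\to\int\varphi\,d\eta_\eps$ for every polynomial
$\varphi$.  In particular the total masses converge, and the density of
polynomials in $C(\partial A)$ gives weak convergence.
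\end{proof}

\begin{remark}[Identification of the measures]
For $\delta>0$, the conormal-flux measure of \cite{HLWZ} satisfies
\eqref{eq:weak}, so by uniqueness it is our $\eta_{\eps,\delta}$.  At $\delta=0$,
Proposition~\ref{prop:entrance} applies without modifying $U$.  By
\eqref{eq:eta}, the weak capacity is then the mean number of passages from
$\calC$ to $A$ per unit time made by the stationary solution of \eqref{eq:sde}.
\end{remark}

\subsection{The Whole-Space Identity}\label{sec:whole}

We now take $\delta=0$ and keep the original potential.  To use
Proposition~\ref{prop:entrance} with $C=B$, we only have to show that $B$ is
reached.

\begin{lemma}[Recurrence]\label{lem:recurrence}
$\Pbb_z(\tau_B<\infty)=1$ for every $z\in\R^{3d}$.
\end{lemma}

\begin{proof}
Let $Pf(z):=\E_z[f(Z_1)]$ and
$u(z):=\Pbb_z(Z_k\notin B\text{ for }k=0,1,2,\dots)$.  The Markov property gives
$u=\bfone_{B^c}Pu$, and invariance gives
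$\int Pu\,d\pi^\eps=\int u\,d\pi^\eps$.  Hence $\int_BPu\,d\pi^\eps=0$, so
$Pu(z_0)=0$ for some $z_0$.  Proposition~\ref{prop:basic}(iii), applied at $z_0$,
shows that $u=0$ almost everywhere.  Applied at an arbitrary $z$, it then shows
that $u(z)\le Pu(z)=0$.
\end{proof}

\begin{theorem}[Whole-space measure and identity]\label{thm:whole}
Under Assumptions~\ref{ass:U} and~\ref{ass:balls}, let
$h_\infty^*(z):=\Pbb_z^*(\tau_A<\tau_B)$.  Exactly one finite measure
$\eta_\infty$ on $\partial A$ satisfies
\begin{equation}\label{eq:weak-whole}
 \int_{\partial A}\Phi\,d\eta_\infty
 =\int_{\R^{3d}}h_\infty^*\,(-\calL_\eps\Phi)\,d\pi^\eps,
 \qquad\Phi\in C_c^2(\R^{3d}\setminus\overline B).
\end{equation}
Its mass $\Cap_\infty:=\eta_\infty(\partial A)$ is positive, and
\[
 \int_{\partial A}\E_z[\tau_B]\,\eta_\infty(dz)
 =\int_{\R^{3d}}h_\infty^*\,d\pi^\eps .
\]
If $\eta^N$ denotes the measure $\eta_\eps$ for $\calD=B(0,N)$, then
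$\eta^N\Rightarrow\eta_\infty$ and $\Cap_\eps(A,B;B(0,N))\to\Cap_\infty$ as
$N\to\infty$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:recurrence}, Proposition~\ref{prop:entrance} applies with
$\delta=0$ and $C=B$.  It gives everything except the limits.  The adjoint
process does not explode, so its exit time from $B(0,N)$ tends to infinity with
$N$.  Hence the committor $h^*$ for $\calD=B(0,N)$ increases pointwise to
$h_\infty^*$.  Each $\Phi\in C_c^2(\R^{3d}\setminus\overline B)$ is admissible for
large $N$, so \eqref{eq:weak}, \eqref{eq:weak-whole} and bounded convergence give
$\int\Phi\,d\eta^N\to\int\Phi\,d\eta_\infty$.  As in the proof of
Theorem~\ref{thm:hitting}(iv), this implies convergence of the masses and weak
convergence.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have reproved the hitting-law stability theorem, the construction of the weak
equilibrium measures, and the capacity--hitting identities of \cite{HLWZ} for
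phase-space balls.  The results hold at fixed temperature, in every dimension,
for each smooth potential that is bounded below and has an integrable Gibbs
weight.  Stability comes from the fact that the flow consists of diffeomorphisms
(Lemma~\ref{lem:grazing}), and the identities come from stationarity and time
reversal (Proposition~\ref{prop:entrance}).  The spreading of the noise from $r$
to $p$ and $\theta$ is used only to show that the transition laws are equivalent
to Lebesgue measure.

The argument is qualitative.  It gives no rate in $\delta$, and it bypasses the
auxiliary heat-kernel and Lyapunov estimates of \cite{HLWZ} without reproving
them.

\end{document}
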